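\documentclass[12pt,twoside]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[all]{xy}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,linktocpage=true,citecolor=blue}
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Km}{\mathit{Km}}
\newcommand{\KmL}{\mathit{Km}^{\mathrm{L}}}
\newcommand{\KM}{\mathit{KM}}

\begin{document}

\title{
\vskip 2mm\bf\Large\hrule height5pt \vskip 4mm
A Coding Theorem for Monotone Turing Machines and the
Non-Equivalence of Monotone Complexities
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solomonoff's prior $M(x)$ adds up the weights of all programs that
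print $x$, while the monotone complexity $\Km(x)$ is the length of the
shortest one. G\'acs showed that $\Km$ and $-\log M$ do not agree up to
a constant. We identify their difference for monotone Turing machines
with a one-way input tape. Up to a constant factor, $2^{-\Km(x)}$ is
the largest probability, over all times $t$, that a universal machine
prints the last bit of $x$ at step $t$. The difference is therefore the
min-entropy of the printing time, up to a constant. The proof rests on
a Kraft--Chaitin theorem for such machines. We then show that the
largest difference on binary strings of length at most $n$ lies between
$\log n-O(1)$ and $\log n+O(\log\log n)$. The same bounds hold for the
difference between $\Km$ and the monotone complexity that Levin defined
through enumerable relations, so the two usual definitions are not
equivalent.
\def\contentsname{\centering\normalsize Contents}
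{\parskip=-2.7ex\tableofcontents}
\end{abstract}

\newpage
\section{Introduction}\label{sec:intro}

Universal induction is commonly explained as a form of Occam's razor:
data are probable when they have a short program. For programs that
halt, the coding theorem makes this exact. The probability that a
universal prefix machine outputs $x$ is $2^{-K(x)}$ up to a constant
factor, where $K$ is prefix complexity \cite{Levin:74,Chaitin:75}.
Prediction, however, concerns programs that go on printing. The
probability is then Solomonoff's prior $M$
\cite{Solomonoff:64,Zvonkin:70}, with $\KM:=-\log M$, and the length of
a shortest program is called monotone complexity.

Two definitions of monotone complexity are in use, often under the same
symbol. Work on universal induction uses Turing machines that read
their programs from a one-way tape
\cite{Li:08,Hutter:05,Hutter:06,Schmidhuber:00,Wood:11}. We write $\Km$
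for the resulting complexity. Work on algorithmic randomness mostly
uses Levin's enumerable relations between programs and outputs
\cite{Levin:73,Downey:10,Shen:17}, for which we write $\KmL$. Up to
additive constants,
\[
 \KM(x)\;\le\;\KmL(x)\;\le\;\Km(x)\;\le\;\KM(x)+K(\ell(x)),
\]
where $\ell(x)$ is the length of $x$.

Levin conjectured that monotone complexity agrees with $\KM$ up to a
constant. G\'acs \cite{Gacs:83} refuted this. For strings over an
infinite alphabet he also showed that $K(\ell(x))$ is the best upper
semicomputable bound in terms of the length. For binary strings, the
best published lower bound known to us, for either definition, is Day's
\cite{Day:11}: for each $c<1$ the difference exceeds
$c\log\log\ell(x)$ infinitely often. These results leave two questions.
Which probability, if any, does monotone complexity measure? And how
far can it be from $\KM$ on binary strings? We answer both for $\Km$,
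the second to leading order.

Our starting point is the gap $M(x)-M(x0)-M(x1)$, which Wood, Sunehag
and Hutter \cite{Wood:11} used to separate Solomonoff priors from other
universally dominant semimeasures. It is the probability that the
output is exactly $x$ after unlimited time. In Section
\ref{sec:coding} we follow this probability through the computation,
and show that its peak value is $2^{-\Km(x)}$ up to a constant factor.
In terms of the step $\tau_x$ at which the machine completes $x$,
\[
 \KM(x)=-\log\sum_t\Pr(\tau_x=t),\qquad
 \Km(x)=-\log\max_t\Pr(\tau_x=t)+O(1).
\]
This holds for every universal monotone Turing machine, however it
schedules its work (Theorem \ref{thm:coding}). The main step is a
Kraft--Chaitin theorem in which the order of the requests matters
(Theorem \ref{thm:KC}).

In Section \ref{sec:separation} we construct one binary sequence whose
prefixes of length $n$ satisfy $\Km-\KmL\ge\log n-O(1)$ for all $n$
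outside a set of density zero. On this sequence $K(n)$ is the least
upper semicomputable bound for the difference, up to a constant
(Theorem \ref{thm:separation}). The same follows for $\Km-\KM$. The
argument depends on the input tape and gives no new lower bound for
$\KmL-\KM$. The closest earlier comparison of machine models that we
know is Day's proof that process complexity and strict process
complexity do not agree up to a constant \cite{Day:10}. In those models
each program has a finite output.

Figure \ref{fig:summary} collects the relations.

\begin{figure}[ht]
\[
\xymatrix@C=6em@R=3.5em{
\KM \ar[r]^{\text{G\'acs, Day}} &
\KmL \ar[r]^{\text{Theorem \ref{thm:separation}}} &
\Km \ar@{<->}[d]^{\text{Theorem \ref{thm:coding}}}\\
-\log\sum_t\Pr(\tau_x=t)\ar@{=}[u] & &
-\log\max_t\Pr(\tau_x=t)
}
\]
\caption{A single arrow points to a quantity that is at least as large,
up to a constant, and sometimes larger by an unbounded amount. The
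double arrow is equality up to a constant.}\label{fig:summary}
\end{figure}

\section{Definitions}\label{sec:definitions}

Let $\B^*$ and $\B^\infty$ be the sets of finite and of infinite binary
strings, and let $\epsilon$ be the empty string. We write
$x\sqsubseteq y$ if $x$ is a prefix of $y$, possibly equal to it, and
$x\sqsubset y$ if it is a proper prefix. The set of infinite extensions
of $x$ is $\Gamma_x$, and $\alpha_{1:n}$ consists of the first $n$ bits
of $\alpha$. Logarithms are to base $2$. Constants in $O(1)$ may depend
on the machines involved, but not on strings, lengths or times. A
function is upper semicomputable if it is the limit of a computable
non-increasing approximation.

\begin{definition}[Monotone Turing machine]\label{def:machine}
A monotone Turing machine $T$ has work tapes, a one-way read-only
binary input tape without an end marker, and a one-way write-only
binary output tape. In one step it reads at most one input bit and
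prints at most one output bit. A machine that has halted is regarded as
idling. We write $T(p)=x*$ if, on inputs beginning with $p$, the output
comes to begin with $x$ before any bit beyond $p$ is read. We put
\[
 \Km_T(x):=\min\{\ell(p):T(p)=x*\}.
\]
\end{definition}

All probabilities refer to an input of independent fair bits.

\begin{definition}[Solomonoff prior and monotone complexity]
A monotone Turing machine $U$ is universal if for every monotone Turing
machine $T$ there is a string $r$ such that, for all $p$ and $x$,
$U(rp)=x*$ if and only if $T(p)=x*$. We fix an arbitrary universal $U$.
The Solomonoff prior $M(x)$ is the probability that the output of $U$
begins with $x$. We put $\KM:=-\log M$ and $\Km:=\Km_U$.
\end{definition}

This covers the machines that are universal by adjunction in the sense
of \cite{Wood:11}. It gives $\Km\le\Km_T+O(1)$ for every $T$.

\begin{definition}[Printing time]
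Let $P^T_t(x)$ be the probability that the output of $T$ after $t$
steps is exactly $x$. The printing time $\tau_x$ is the least $t\ge0$
such that the output of $U$ after $t$ steps is $x$, and is $\infty$ if
there is no such $t$. Thus $M(x)=\Pr(\tau_x<\infty)$.
\end{definition}

The second definition of monotone complexity has no input tape.

\begin{definition}[Monotone relation \cite{Levin:73}]
A monotone relation is a computably enumerable set
$R\subseteq\B^*\times\B^*$ such that, whenever $(p,x),(p',x')\in R$ and
$p\sqsubseteq p'$, one of $x,x'$ is a prefix of the other. The
complexity of $x$ with respect to $R$ is the least $\ell(p)$ such that
$(p,y)\in R$ for some $y\sqsupseteq x$. Some $R$ minimises this up to
an additive constant, and $\KmL$ denotes its complexity.
\end{definition}

A relation may assign an output to $p$ after it has assigned outputs to
$p0$ and $p1$. A Turing machine cannot take back a bit that it has
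read. The following inequalities are standard \cite{Li:08,Shen:17}.

\begin{lemma}\label{lem:known}
Up to additive constants,
$\KM(x)\le\KmL(x)\le\Km(x)\le\KM(x)+K(\ell(x))$.
\end{lemma}

The last of them follows from $\Km\le K+O(1)$ and the discrete coding
theorem, applied to $2^{-K(\ell(x))}M(x)$. Finally we define the
condition that will replace Kraft's inequality.

\begin{definition}[Ordered Kraft inequality]\label{def:kraft}
A request list is a finite or infinite sequence of pairs
$(x_t,k_t)\in\B^*\times\N$, $t=1,2,\dots$, produced in this order by an
algorithm. A set $A$ of indices is \emph{exclusive} if
$x_s\not\sqsubseteq x_t$ for all $s<t$ in $A$. The list satisfies the
ordered Kraft inequality if
\[
 \sum_{t\in A}2^{-k_t}\le1\quad\text{for every exclusive }A.
\]
\end{definition}

A program used for a string can later be used for an extension of that
string, so these two requests need not compete. If the extension is
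requested first, they do compete.

\section{Monotone complexity is determined by the likeliest printing time}
\label{sec:coding}

We first show that a monotone Turing machine can serve every request
list that satisfies the ordered Kraft inequality, with constant
overhead. As in the Kraft--Chaitin theorem \cite{Chaitin:75,Downey:10}
and in Levin's coding of computable measures \cite{Levin:73}, programs
are represented by intervals. An interval assigned to a string may be
cut, and its parts may be handed on to extensions of the string, but
intervals are never joined. The difficulty lies in the short remnants
left by cutting. Intervals are handed on without limit, so we cannot
afford to lose a fixed fraction each time. We let every new interval
carry some remnants with it, and control them by the sum of the square
roots of their lengths.

Fix a request list that satisfies the ordered Kraft inequality. Put
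$a_t:=16^{-\lceil k_t/4\rceil}$, so that
$2^{-k_t-3}\le a_t\le2^{-k_t}$. Let $N_t(y)$ be the maximum of
$\sum_{s\in A}a_s$ over all exclusive $A\subseteq\{1,\dots,t\}$ such
that $y\sqsubseteq x_s$ for every $s\in A$.

\begin{lemma}\label{lem:N}
$N_t(y)$ is non-decreasing in $t$, $N_t(\epsilon)\le1$, and
\begin{align}
 N_t(y)&\ge N_t(y0)+N_t(y1),\label{eq:super}\\
 N_t(x_t)&\ge a_t+N_{t-1}(x_t0)+N_{t-1}(x_t1).\label{eq:gap}
\end{align}
\end{lemma}
\begin{proof}
The first two claims are immediate. The union of an exclusive set of
requests for extensions of $y0$ and one for extensions of $y1$ is
exclusive, which gives (\ref{eq:super}). If $y=x_t$ and all these
requests precede $t$, the union stays exclusive when $t$ is added,
because no proper extension of $x_t$ is a prefix of $x_t$. This gives
(\ref{eq:gap}).
\end{proof}

\paragraph{The allocation.}
At any time $[0,\infty)$ is partitioned into a final segment, called
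the \emph{reservoir}, and finitely many \emph{pieces}. A piece is an
interval $[u,v)$ with dyadic rational endpoints. Every piece belongs to
one of finitely many \emph{stores}. A store has
\begin{itemize}
\item a \emph{position}, which is a string;
\item a \emph{rank}, which is a number $16^{-i}$ and never changes;
\item a \emph{main piece}, which may be empty;
\item a finite set of further non-empty pieces, called \emph{scraps}.
\end{itemize}
The \emph{weight} of a set of scraps is the sum of the square roots of
their lengths. Initially there are no stores. Cuts are made at the left
end of an interval, and any choice among scraps is resolved in favour
of the leftmost.

Stage $t$ treats $x=x_t$ and $a=a_t$. If some $s<t$ has
$x\sqsubseteq x_s$ and $a_s\ge a$, nothing is done. Otherwise the stage
is \emph{active} and runs as follows.

\begin{enumerate}
\item Move to $x$ every store whose position is a prefix of $x$ and
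whose rank is at most $a$. If none of these has rank $a$, create an
empty store of rank $a$ at $x$. Let $H$ be the store of rank $a$ at
$x$. If its main piece has length at least $a$, the stage ends.

\item Otherwise turn the main piece of $H$, if non-empty, into a scrap
of $H$. Visit the stores of rank greater than $a$ positioned at
prefixes of $x$, in increasing order of rank. At a store $G$ of rank
$\rho$, whose main piece has length $m$, take the first action that
applies.
\begin{enumerate}
\item If $G$ has a scrap of length at least $2a$, cut from it a piece
of length $2a$, make this the main piece of $H$, and end the stage.
\item If $m\ge2a$, cut a piece of length $2a$ from the main piece of
$G$ and make it the main piece of $H$. Transfer scraps from $G$ to $H$,
one by one, until the weight transferred is at least $16a/\sqrt\rho$ or
$G$ has none left. End the stage.
\item Otherwise cut a piece of length $\min\{m,\,a\sqrt{a/\rho}\}$ from
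the main piece of $G$. If it is non-empty, give it to $H$ as a scrap.
Go on to the next store. We say that $G$ is \emph{passed}.
\end{enumerate}
If the stage has not ended after these visits, cut a piece of length
$2a$ from the reservoir and make it the main piece of $H$.
\end{enumerate}

Since $\rho/a$ is a power of $16$, all endpoints remain dyadic. Weights
are algebraic numbers, so the comparisons in (b) are decidable and the
allocation is computable.

\begin{lemma}\label{lem:invariants}
After every stage the following hold.
\begin{enumerate}
\item[(i)] Stores at the same position have different ranks. If the
position of $G$ is a proper prefix of that of $G'$, then $G$ has the
greater rank.
\item[(ii)] If a store has rank $\rho$, a main piece of length $m$ and
scraps of weight $w$, then $m\le2\rho$, every scrap is shorter than
$2\rho$, and
\[
 w\le 8\max\{m-\rho,0\}/\sqrt\rho .
\]
\end{enumerate}
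In particular, a store with $m\le\rho$ has no scraps, and the pieces of
a store of rank $\rho$ have total length less than $14\rho$.
\end{lemma}
\begin{proof}
The final sentence follows from (ii), as the total length is at most
$2\rho+\sqrt{2\rho}\cdot8\sqrt\rho<14\rho$. We prove (i) and (ii) by
induction. Consider an active stage treating $x$ and $a$.

(i) A store reaches a position $z$ only at a stage $s$ with $x_s=z$ and
with $a_s$ at least its rank. Since the present stage is active, all
stores at $x$ or at extensions of $x$ begin the stage with rank less
than $a$. The stores gathered at $x$ in step 1 lay along one path, so
their ranks are different, and a newly created store has a rank that
none of them has. The stores left at proper prefixes of $x$ have rank
greater than $a$. The stores at proper extensions of $x$ have rank less
than $a$ and, by induction, less than that of each store that was
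moved. Hence (i) is preserved.

(ii) Action (a) only shortens or removes a scrap of $G$. Action (b)
lowers $m$ by $2a$, which lowers the bound on $w$ by at most
$16a/\sqrt\rho$. It also lowers $w$ by at least this amount or to zero.
In action (c) we have $m<2a\le\rho/8$, so $G$ has no scraps before or
after. Thus (ii) is preserved for the visited stores.

Suppose that step 2 is carried out, and consider $H$. Its main piece
was shorter than $a$, so it had no scraps. It ends with a main piece of
length $2a$, and its scraps come from three sources. The old main piece
has weight less than $\sqrt a$. The passed stores have ranks $16^ja$
for different $j\ge1$. They give scraps of length at most $4^{-j}a$,
with total weight at most $\sum_{j\ge1}2^{-j}\sqrt a=\sqrt a$. Finally,
action (b) occurs at most once. The scraps it transfers are shorter
than $2a$, since (a) did not apply, so their weight is at most
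\[
 16a/\sqrt\rho+\sqrt{2a}\le(4+\sqrt2)\sqrt a .
\]
All scraps of $H$ are therefore shorter than $2a$, and their weight is
at most $(6+\sqrt2)\sqrt a<8\sqrt a$, as (ii) requires.
\end{proof}

Let $L_t(y)$ be the total length, after stage $t$, of the pieces in
stores positioned at $y$ or at extensions of $y$.

\begin{lemma}\label{lem:load}
$L_t(y)\le32N_t(y)$ for all $t$ and $y$. Hence all pieces lie in
$[0,32)$.
\end{lemma}
\begin{proof}
We use induction on $t$ and, for fixed $t$, downward induction on
$\ell(y)$. We have $L_t(y)=0$ if $t=0$ or if $y$ is longer than all of
$x_1,\dots,x_t$. If the stores at $y$ hold nothing after stage $t$,
then $L_t(y)=L_t(y0)+L_t(y1)$ and the claim follows from
(\ref{eq:super}).

Otherwise let $G$ be a store at $y$ that is non-empty after stage $t$,
and let $\rho$ be its rank. Let $s\le t$ be the last active stage with
$x_s=y$. Then $G$ has been at $y$ since the end of stage $s$. At that
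moment the stores at $y$ had different ranks, all at most $a_s$. So
$\rho\le a_s$, and together they held a length of less than
$14a_s\cdot\frac{16}{15}<15a_s$. Stage $s$ did not touch the stores at
proper extensions of $y$. By induction and (\ref{eq:gap}),
\begin{equation}\label{eq:slack}
 L_s(y)\le15a_s+32\bigl(N_{s-1}(y0)+N_{s-1}(y1)\bigr)
 \le32N_s(y)-17a_s .
\end{equation}

Suppose that a stage $u$ with $s<u\le t$ increases $L(y)$. It is active
and brings pieces only to $x_u$, so $y\sqsubset x_u$. Since $G$ is not
moved, $a_u<\rho$. By Lemma \ref{lem:invariants}(i), the stores at
proper prefixes of $y$ have rank greater than $\rho$. They are not
moved, and they and the reservoir can be reached in step 2 only after
$G$. So $G$ is passed at stage $u$. Everything that is added to $L(y)$
goes to the store of rank $a_u$ at $x_u$, so the increase is less than
$14a_u$.

We now bound the sum of $a_u$ over the stages $u\in(s,t]$ at which $G$
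is passed. Throughout $(s,t]$ the store $G$ receives nothing, so the
length $m$ of its main piece does not increase. When $G$ is passed,
$m<2a_u\le\rho/8$ and $G$ has no scraps. As $G$ is still non-empty
after stage $t$, the piece cut off has the full length
$q=a_u\sqrt{a_u/\rho}$. The pass therefore lowers $\sqrt m$ by
\[
 \sqrt m-\sqrt{m-q}\;\ge\;\frac q{2\sqrt m}
 \;>\;\frac{a_u}{\sqrt{8\rho}} .
\]
Just before the first of these passes, $\sqrt m<\sqrt{\rho/8}$. So the
sum of these $a_u$ is at most
$\sqrt{8\rho}\sqrt{\rho/8}=\rho\le a_s$. With (\ref{eq:slack}) we get
\[
 L_t(y)\le L_s(y)+14a_s\le32N_s(y)\le32N_t(y).
\]
The total length taken from the reservoir is
$L_t(\epsilon)\le32$, which gives the last claim.
\end{proof}

\begin{theorem}[Monotone Kraft--Chaitin theorem]\label{thm:KC}
If a request list $(x_t,k_t)$ satisfies the ordered Kraft inequality,
there is a monotone Turing machine $T$ with $\Km_T(x_t)\le k_t+9$ for
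all $t$.
\end{theorem}
\begin{proof}
Associate with each string $p$ the interval
$J_p:=32\cdot[\,0.p,\;0.p+2^{-\ell(p)})$. The machine $T$ simulates the
allocation. Let $p$ denote the input that it has read so far. After
each stage it reads further bits, one at a time, only for as long as
$J_p$ lies neither inside a single piece nor inside the reservoir. This
terminates, because the partition is finite and has dyadic endpoints.
If $J_p$ then lies in a piece whose store is at $z$, the machine
extends its output to $z$. It can always do so, since every move or
transfer takes a piece from a prefix of $x_t$ to $x_t$.

After an active stage $t$, a store at $x_t$ holds a piece of length at
least $a_t$. As $a_t$ is a power of two, this piece contains some $J_q$
of length $a_t/2$, and $\ell(q)=6-\log a_t$. Pieces are never joined,
so at every earlier stage $J_q$ also lay inside a single piece or
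inside the reservoir. On inputs beginning with $q$, the machine
therefore prints $x_t$ without reading beyond $q$. Thus
$\Km_T(x_t)\le6-\log a_t$.

If stage $t$ is not active, the same bound follows by induction from
the earlier request $s$ with $x_t\sqsubseteq x_s$ and $a_s\ge a_t$.
Finally, $6-\log a_t\le k_t+9$.
\end{proof}

The successive output distributions of any machine form a list of the
required kind.

\begin{lemma}\label{lem:peak}
For every monotone Turing machine $T$ there is a constant $C_T$ such
that $P^T_t(x)\le C_T\,2^{-\Km(x)}$ for all $t$ and $x$.
\end{lemma}
\begin{proof}
The numbers $P^T_t(x)$ are rationals computable from $t$ and $x$, and
they vanish if $\ell(x)>t$. For $t=0,1,2,\dots$ in turn, list the
requests $(x,\lceil-\log P^T_t(x)\rceil)$ for all $x$ with
$P^T_t(x)>0$. Attach to each request the event that the output after
$t$ steps is exactly $x$.

Suppose that the request arising from $(t,x)$ is listed before the one
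arising from $(t',x')$, and that $x\not\sqsubseteq x'$. Since $t\le t'$
and the output only grows, the two events are disjoint. So the events
of an exclusive set are pairwise disjoint, and the list satisfies the
ordered Kraft inequality. Theorem \ref{thm:KC} and the universality of
$U$ give $\Km(x)\le-\log P^T_t(x)+O(1)$.
\end{proof}

We can now prove the main theorem of this section.

\begin{theorem}[Coding theorem]\label{thm:coding}
For every universal monotone Turing machine $U$ there is a constant $C$
such that, for all $x\in\B^*$,
\[
 2^{-\Km(x)}\;\le\;\max_{t\in\N}\Pr(\tau_x=t)
 \;\le\;\sup_{t\in\N}P^U_t(x)\;\le\;C\,2^{-\Km(x)} .
\]
Consequently $\Km(x)-\KM(x)$ is, up to a constant, the min-entropy of
the printing time of $x$ given that $x$ is printed:
\[
 \Km(x)-\KM(x)=-\log\max_{t\in\N}\Pr(\tau_x=t\mid\tau_x<\infty)+O(1).
\]
\end{theorem}
\begin{proof}
The maximum exists because the probabilities are summable. Let $p$ be a
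shortest program for $x$. On all inputs beginning with $p$ the
computation is the same until $x$ has been printed, so $\tau_x$ is
constant on $\Gamma_p$. This gives the first inequality. The second
holds because the output at time $\tau_x$ is exactly $x$. The third is
Lemma \ref{lem:peak}. Dividing by $M(x)=\Pr(\tau_x<\infty)$ gives the
last formula.
\end{proof}

For $T=U$, the list in the proof of Lemma \ref{lem:peak} contains a
request $(x,k)$ with $k\le\Km(x)$ for every $x$. With Theorem
\ref{thm:KC} this describes $\Km$ without mentioning programs. Up to a
constant, it is the least of the functions
$x\mapsto\min\{k_t:x_t=x\}$ given by lists that satisfy the ordered
Kraft inequality.

Wood, Sunehag and Hutter \cite{Wood:11} bounded the gap of $M$ from
below by a constant times $2^{-K(\ell(x))}M(x)$. We obtain an upper
bound. Combined with their idea of truncating the output, the argument
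also improves the last inequality of Lemma \ref{lem:known}. Let $Q(n)$
be the probability that $U$ prints exactly $n$ bits in total.

\begin{corollary}\label{cor:gap}
For all $x\in\B^*$,
\begin{align*}
 M(x)-M(x0)-M(x1)&\le C\,2^{-\Km(x)},\\
 \Km(x)&\le\KM(x)-\log Q(\ell(x))+O(1).
\end{align*}
Moreover $-\log Q(n)\le K(n)+O(1)$, and $K(n)+\log Q(n)$ is unbounded
above.
\end{corollary}
\begin{proof}
The probability that the entire output of a machine $T$ is $x$ equals
$\lim_tP^T_t(x)$, which is at most $C_T2^{-\Km(x)}$ by Lemma
\ref{lem:peak}. Taking $T=U$ gives the first inequality.

For the second, let $T$ run two copies of $U$ in alternate steps,
giving the next unread input bit to whichever copy asks for one. The
two runs are independent. Let $T$ print the output of the first copy,
truncated to the current length of the output of the second. Its entire
output is $x$ with probability at least $M(x)Q(\ell(x))$.

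A machine can read a prefix program for $n$ and then print $n$ zeros,
so $-\log Q(n)\le K(n)+O(1)$. For large $k$ let
$n_k:=1+\max\{n:K(n)\le k\}$, so that $K(n_k)>k$. A machine that has
read a code for $k$ can approximate $n_k$ from below, and so print
exactly $n_k$ zeros in total. Hence $-\log Q(n_k)=O(\log k)$.
\end{proof}

Schmidhuber \cite[Section 5.2]{Schmidhuber:00} proposed a bound like
the first for programs that print $x$ and nothing else. Corollary
\ref{cor:gap} concerns $\Km$, whose programs may continue beyond $x$.

\section{Monotone Turing machines and monotone relations give different complexities}
\label{sec:separation}

We construct a sequence whose prefixes of length $n$ need about $n/2$
bits on a Turing machine, and then show that a relation can usually
save $\log n$ of them. Leftmost sequences that avoid an enumerable set
are a standard tool, and partially random sequences approximable from
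below are studied in \cite{Calude:11}. Our argument is also related to
Reimann and Stephan's separation of weak from strong partial randomness
\cite{Reimann:06}, notions which are characterised by $K$ and $\KM$
respectively \cite{Calude:06}. The input tape enters only in the first
lemma: a machine can be stopped as soon as it has compressed its
output.

\begin{lemma}\label{lem:D}
There is a computably enumerable set $D\subseteq\B^*$ with
$\sum_{d\in D}2^{-\ell(d)/2}\le\frac12$ such that every $x$ with
$\Km(x)<\ell(x)/2-1$ has a prefix in $D$.
\end{lemma}
\begin{proof}
On each input, stop $U$ at the first step at which the input $p$ read
so far and the output $d$ satisfy $\ell(p)<\ell(d)/2-1$. Let $D$ be the
set of outputs at these stops. The corresponding strings $p$ form a
prefix-free set, each $p$ determines its $d$, and
$2^{-\ell(d)/2}<2^{-\ell(p)-1}$. Kraft's inequality bounds the sum. If
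$\Km(x)<\ell(x)/2-1$, the run on a shortest program for $x$ is stopped
at the latest when it completes $x$.
\end{proof}

Enumerate $D$ as $\emptyset=D_0\subseteq D_1\subseteq\cdots$, adding at
most one string at a time. Let $\alpha^s$ be the lexicographically
least infinite sequence with no prefix in $D_s$. It exists because
$\sum_{d\in D}2^{-\ell(d)}\le\frac12$, and it is computable from $s$.
The $\alpha^s$ are lexicographically non-decreasing. They therefore
converge to a sequence $\alpha$, and for each $x$ the stages $s$ with
$x\sqsubset\alpha^s$ are consecutive. The limit has no prefix in $D$,
so
\begin{equation}\label{eq:alpha}
 \Km(\alpha_{1:n})\ge n/2-1\quad\text{for all }n.
\end{equation}
Let $S$ be the set of all finite prefixes of all the $\alpha^s$.

\begin{lemma}\label{lem:tree}
$\sum_{x\in S}2^{-\ell(x)/2}\le8$.
\end{lemma}
\begin{proof}
Since $\sum_{i\ge0}2^{-i/2}<4$, the prefixes of $\alpha$ contribute at
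most $4$. For any other $x\in S$ there is a stage $s$ with
$x\sqsubset\alpha^{s-1}$ and $x\not\sqsubset\alpha^s$. The string $d$
added at this stage is a prefix of $\alpha^{s-1}$. Every sequence in
$\Gamma_x$ precedes $\alpha^s$, and so has a prefix in $D_s$.

If $\ell(d)\le\ell(x)$, then $x$ is determined by $d$ and $\ell(x)$,
because $d$ determines $s$. These $x$ contribute at most
$4\sum_{d\in D}2^{-\ell(d)/2}\le2$.

If $\ell(d)>\ell(x)$, then $x$ has no prefix in $D_s$, so $\Gamma_x$ is
covered by the sets $\Gamma_e$ with $x\sqsubseteq e\in D$. Hence
$2^{-\ell(x)/2}\le2^{\ell(x)/2}\sum_{e\in D,\,x\sqsubseteq e}2^{-\ell(e)}$.
These $x$ contribute at most
\[
 \sum_{e\in D}2^{-\ell(e)}\sum_{x\sqsubseteq e}2^{\ell(x)/2}
 \le4\sum_{e\in D}2^{-\ell(e)/2}\le2. \qedhere
\]
\end{proof}

The sum in Lemma \ref{lem:tree} runs over all lengths at once. A
relation can spend the same programs on all prefixes of $\alpha^s$
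simultaneously, and this is the source of its advantage. Put
\[
 \Delta(n):=\Km(\alpha_{1:n})-\KmL(\alpha_{1:n}).
\]

\begin{lemma}\label{lem:saving}
Let $w(n,j)$, for $n,j\in\N$, be non-negative rationals computable from
$n$ and $j$, with $\sum_j2^jw(n,j)\le1$ for every $n$. Then there is a
constant $c$ such that
\[
 \sum_{(n,j)\,:\,\Delta(n)<j-c}w(n,j)\le1 .
\]
\end{lemma}
\begin{proof}
Put $b_n:=2^{-\lceil n/2\rceil}$. We give each $\alpha^s$ a rational
mass $\delta_s\ge0$. Once $\delta_0,\dots,\delta_{s-1}$ are known, let
\begin{align*}
 \nu_s(x)&:=\sum_{r<s\,:\,x\sqsubset\alpha^r}\delta_r,\\
 F_s(u)&:=\sum_{n,j\le s}w(n,j)\,
   \mathbf 1\bigl[\nu_s(\alpha^s_{1:n})+u<2^jb_n\bigr].
\end{align*}
The step function $F_s$ is non-increasing and right-continuous, has
rational break points, and vanishes for large $u$. Let $\delta_s$ be
the least $u\ge0$ with $F_s(u)\le1$. It is computable from $s$. Write
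$\nu:=\lim_s\nu_s$.

\emph{The total mass is bounded.} As $F_s>1$ on $[0,\delta_s)$, we have
$\delta_s\le\int_0^{\delta_s}F_s(u)\,du$. For fixed $x\in S$, the
intervals $[\nu_s(x),\nu_s(x)+\delta_s)$ with $x\sqsubset\alpha^s$ are
disjoint. So the terms with $\alpha^s_{1:n}=x$ and a given $j$
contribute at most $w(\ell(x),j)\,2^jb_{\ell(x)}$ to all the integrals
together. By Lemma \ref{lem:tree},
\[
 \sum_s\delta_s\le\sum_{x\in S}b_{\ell(x)}\sum_j2^jw(\ell(x),j)\le8 .
\]

\emph{A relation realises $\nu$.} Put
$\sigma_s:=\frac18\sum_{r<s}\delta_r\in[0,1]$. Let $R$ consist of the
pairs $(p,x)$ for which there are $r\le s$ such that $x$ is a prefix of
both $\alpha^r$ and $\alpha^s$, and
\[
 [\,0.p,\;0.p+2^{-\ell(p)})\subseteq[\sigma_r,\sigma_{s+1}).
\]
This set is computably enumerable. If $(p,x),(p',x')\in R$ and
$p\sqsubseteq p'$, the point $0.p'$ lies in $[\sigma_i,\sigma_{i+1})$
for exactly one $i$. This $i$ belongs to the range $[r,s]$ of both
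pairs, so $x$ and $x'$ are both prefixes of $\alpha^i$. Thus $R$ is a
monotone relation.

Suppose $\nu(x)>0$. The stages with $x\sqsubset\alpha^s$ are
consecutive, so we can choose $r\le s$ among them with
$\sigma_{s+1}-\sigma_r\ge\nu(x)/16$. Every interval contains a dyadic
interval of at least a quarter of its length. Hence
\begin{equation}\label{eq:relation}
 \KmL(x)\le-\log\nu(x)+O(1).
\end{equation}

\emph{Few pairs fall short.} Call $(n,j)$ short if
$\nu(\alpha_{1:n})<2^jb_n$. Take finitely many short pairs. For large
$s$, each of them has $n,j\le s$ and $\alpha^s_{1:n}=\alpha_{1:n}$, and
\[
 \nu_s(\alpha_{1:n})+\delta_s=\nu_{s+1}(\alpha_{1:n})<2^jb_n .
\]
They all contribute to $F_s(\delta_s)$, which is at most $1$. So the
sum of $w$ over all short pairs is at most $1$. If $(n,j)$ is not
short, (\ref{eq:relation}) gives
$\KmL(\alpha_{1:n})\le n/2-j+O(1)$, and (\ref{eq:alpha}) gives
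$\Delta(n)\ge j-c$ for a constant $c$.
\end{proof}

\begin{theorem}\label{thm:separation}
There is a sequence $\alpha\in\B^\infty$ for which
$\Delta(n)=\Km(\alpha_{1:n})-\KmL(\alpha_{1:n})$ has the following
properties.
\begin{enumerate}
\item[(i)] $\Delta(n)\to\infty$.
\item[(ii)] $\Delta(n)\ge\log n-O(1)$ for all $n$ outside a set of
density zero.
\item[(iii)] $\Delta(n)\le K(n)+O(1)$, and every upper semicomputable
$g:\N\to\N$ with $\Delta(n)\le g(n)+O(1)$ satisfies
$K(n)\le g(n)+O(1)$.
\end{enumerate}
All three also hold for $\Km(\alpha_{1:n})-\KM(\alpha_{1:n})$.
\end{theorem}
\begin{proof}
(i) Apply Lemma \ref{lem:saving} with $w(n,j)=2^{-2j-1}$. For each $j$,
at most $2^{2j+1}$ values of $n$ have $\Delta(n)<j-c$.

For the other parts, let $f:\N\to\N$ be computable. Put
$w(n,f(n)):=2^{-f(n)}$, and $w(n,j):=0$ for $j\ne f(n)$. The lemma
gives a constant $c$ with
\begin{equation}\label{eq:f}
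 \sum_{n\,:\,\Delta(n)<f(n)-c}2^{-f(n)}\le1 .
\end{equation}

(ii) Take $f(n)=\lfloor\log n\rfloor$ for $n\ge1$. The reciprocals of
the exceptional $n\ge1$ have a finite sum, so these $n$ have density
zero.

(iii) The upper bound follows from Lemma \ref{lem:known}. Let $g$ be as
stated, with computable integer approximations $g_s\searrow g$, and
suppose that $\sum_n2^{-g(n)}=\infty$. By searching, we can split $\N$
into consecutive finite intervals $I_1,I_2,\dots$ and find stages $s_i$
with
\[
 \sum_{n\in I_i}2^{-g_{s_i}(n)}\ge2^i .
\]
Put $f(n):=g_{s_i}(n)+i$ for $n\in I_i$. Then $f$ is computable,
$\sum_n2^{-f(n)}=\infty$, and $f(n)-g(n)\to\infty$. Whatever $c$ is,
all large $n$ have $\Delta(n)<f(n)-c$, contradicting (\ref{eq:f}). So
$\sum_n2^{-g(n)}<\infty$, and the discrete coding theorem gives
$K\le g+O(1)$.

The last claim follows from Lemma \ref{lem:known}, by which
$\Km(\alpha_{1:n})-\KM(\alpha_{1:n})$ lies between $\Delta(n)-O(1)$ and
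$K(n)+O(1)$.
\end{proof}

\begin{corollary}\label{cor:worst}
Over binary strings of length at most $n$, the maxima of $\Km-\KM$ and
of $\Km-\KmL$ both lie between $\log n-O(1)$ and
$\log n+2\log\log n+O(1)$, for $n\ge2$.
\end{corollary}
\begin{proof}
For large $n$, some length between $n/2$ and $n$ lies outside the
exceptional set of Theorem \ref{thm:separation}(ii). This gives the
lower bounds. The upper bounds follow from Lemma \ref{lem:known} and
$K(m)\le\log m+2\log\log m+O(1)$ for $m\ge2$.
\end{proof}

\section{Conclusions}

On monotone Turing machines, the shortest program and the Solomonoff
prior are two summaries of one distribution, that of the time at which
a string is printed. The prior is its total mass, and the weight of the
shortest program is its largest atom up to a constant factor. Programs
that finish $x$ at the same step can be replaced by a single program of
comparable total weight. The two quantities differ only to the extent
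that the printing times are spread out.

On binary strings of length at most $n$, this spread can cost
$\log n-O(1)$ bits and never costs more than $\log n+O(\log\log n)$. A
monotone relation can save $\log n-O(1)$ bits over every Turing machine
on such strings. Statements about monotone complexity that are meant to
hold up to a constant should therefore say which definition they use.

We have not determined the size of $\KmL-\KM$. It would be interesting
to know whether $\KmL$ also has a description in terms of
probabilities, or of an inequality like that of Definition
\ref{def:kraft}.

\begin{small}
\begin{thebibliography}{WSH11}

\bibitem[CHS11]{Calude:11}
C.~S. Calude, N.~J. Hay, and F.~Stephan.
Representation of left-computable $\varepsilon$-random reals.
\emph{Journal of Computer and System Sciences}, 77:812--819, 2011.

\bibitem[CST06]{Calude:06}
C.~S. Calude, L.~Staiger, and S.~A. Terwijn.
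On partial randomness.
\emph{Annals of Pure and Applied Logic}, 138:20--30, 2006.

\bibitem[Cha75]{Chaitin:75}
G.~J. Chaitin.
A theory of program size formally identical to information theory.
\emph{Journal of the ACM}, 22:329--340, 1975.

\bibitem[Day10]{Day:10}
A.~R. Day.
On process complexity.
\emph{Chicago Journal of Theoretical Computer Science}, 2010.

\bibitem[Day11]{Day:11}
A.~R. Day.
Increasing the gap between descriptional complexity and algorithmic
probability.
\emph{Transactions of the American Mathematical Society},
363:5577--5604, 2011.

\bibitem[DH10]{Downey:10}
R.~G. Downey and D.~R. Hirschfeldt.
\emph{Algorithmic Randomness and Complexity}.
Springer, 2010.

\bibitem[G\'ac83]{Gacs:83}
P.~G\'acs.
On the relation between descriptional complexity and algorithmic
probability.
\emph{Theoretical Computer Science}, 22:71--93, 1983.

\bibitem[Hut05]{Hutter:05}
M.~Hutter.
\emph{Universal Artificial Intelligence}.
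Springer, 2005.

\bibitem[Hut06]{Hutter:06}
M.~Hutter.
Sequential predictions based on algorithmic complexity.
\emph{Journal of Computer and System Sciences}, 72:95--117, 2006.

\bibitem[Lev73]{Levin:73}
L.~A. Levin.
On the notion of a random sequence.
\emph{Soviet Mathematics Doklady}, 14:1413--1416, 1973.

\bibitem[Lev74]{Levin:74}
L.~A. Levin.
Laws of information conservation (non-growth) and aspects of the
foundation of probability theory.
\emph{Problems of Information Transmission}, 10:206--210, 1974.

\bibitem[LV08]{Li:08}
M.~Li and P.~M.~B. Vit\'anyi.
\emph{An Introduction to Kolmogorov Complexity and Its Applications}.
Springer, 3rd edition, 2008.

\bibitem[RS06]{Reimann:06}
J.~Reimann and F.~Stephan.
On hierarchies of randomness tests.
In \emph{Mathematical Logic in Asia}, pages 215--232.
World Scientific, 2006.

\bibitem[Sch00]{Schmidhuber:00}
J.~Schmidhuber.
Algorithmic theories of everything.
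arXiv:quant-ph/0011122, 2000.

\bibitem[SUV17]{Shen:17}
A.~Shen, V.~A. Uspensky, and N.~Vereshchagin.
\emph{Kolmogorov Complexity and Algorithmic Randomness}.
American Mathematical Society, 2017.

\bibitem[Sol64]{Solomonoff:64}
R.~J. Solomonoff.
A formal theory of inductive inference, parts I and II.
\emph{Information and Control}, 7:1--22 and 224--254, 1964.

\bibitem[WSH11]{Wood:11}
I.~Wood, P.~Sunehag, and M.~Hutter.
(Non-)equivalence of universal priors.
arXiv:1111.3854, 2011.

\bibitem[ZL70]{Zvonkin:70}
A.~K. Zvonkin and L.~A. Levin.
The complexity of finite objects and the development of the concepts of
information and randomness by means of the theory of algorithms.
\emph{Russian Mathematical Surveys}, 25(6):83--124, 1970.

\end{thebibliography}
\end{small}

\end{document}
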